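# Order and forgetting in margin-based rule learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the device that keeps the models of the rule learner RUMBLE small: add a rule, re-optimize the weights and, if there are more than $k$ rules, evict the lightest. For uncorrelated rules this loses nothing. We show that with any amount $\delta>0$ of correlation, a suitable order of the rules erases the model completely, and that the worst-case half-life is $\Theta(k/\delta^3)$ steps. Erasure also occurs for binary rules, under every $p$-norm constraint with finite $p$. We then determine the approximation ratio of the best model encountered, including the leading constant. It is $1+(1+\delta\sqrt k)^2$ for one pass over the rules and $(1+\delta\sqrt k)^2$ for unboundedly many passes. Finally, a single pass in random order is within a factor $1-O(\delta)$ of the optimum, whatever the size of the model or the number of rules.

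**Keywords** Rule learning · Margins · Streaming feature selection · Magnitude pruning · Random order

## 1 Introduction

A relational rule generator can produce far more rules than a learner can afford to keep. Rückert and Kramer (2008) weight their rules by maximizing *Margin Minus Variance* (MMV), and they meet this difficulty with a cap. Their system RUMBLE stores at most 100 rules and makes room by discarding the one with the lowest weight, on the grounds that small weights hardly affect predictions. They also observe that performance depends on the order of the rules, which they explain by the risk of overfitting.

Taken together, the two remarks raise a question. Each eviction does little harm, but there may be thousands of them. Can the harm accumulate, so that a learner forgets a good model merely by being shown further rules?

We study the question where it looks most harmless, namely for almost uncorrelated rules. Here the weight of a rule is close to the weight it would get on its own, and one expects the learner simply to collect the $k$ strongest rules. This is false. A chain of slightly correlated rules can displace one another so that every rule is replaced by a weaker one, and there is no limit to the decline. We find the order of its worst-case speed, the extent to which it can be repaired by remembering the best model or by rerunning the generator, and a remedy: shuffling the rules.

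Section 2 reviews earlier work. Section 3 describes the learner and shows how it forgets. Section 4 compares worst-case and random orders, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Related work

Deleting the smallest weight is the basis of recursive feature elimination (Guyon et al. 2002) and of iterative magnitude pruning, which Elesedy et al. (2020) analyze for linear models. These procedures only shrink the model. It is well known that the lightest feature need not be the cheapest to delete. The formula for the true cost, which we use in Lemma 1, is classical in regression and underlies the method of Hassibi and Stork (1993).

Closer to RUMBLE are methods that exchange features. Stepwise regression uses the true cost and terminates (Miller 1996). The replacement steps of Shalev-Shwartz et al. (2010) and Jain et al. (2011) delete by magnitude and have guarantees under restricted conditioning, later improved by Axiotis and Sviridenko (2020). However, they search all features for the one that should enter, whereas RUMBLE takes whichever comes next. Theorem 3 shows that this difference is decisive: a bounded ratio then requires a restricted isometry constant of order $1/\sqrt k$.

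For features that arrive in a stream, Yang et al. (2016) propose a substitution method with limited memory. Elenberg et al. (2017) separate random from adversarial order for general weakly submodular objectives, using a thresholding algorithm with a constant-factor guarantee. Our positive result needs weak correlations, but it applies to the unmodified eviction rule and its factor tends to one. On such instances, ranking the rules individually is already nearly optimal (Das and Kempe 2011). The failures below are therefore caused by the learner and not by the difficulty of subset selection. We know of no earlier analysis of the long-run behavior of refitting and evicting in a prescribed order.

## 3 Rule learning with a bounded model

### 3.1 Margin minus variance for weakly dependent rules

Consider a repository of $n$ rules $r_j$, and let $\mu$ and $\Sigma$ be the mean vector and covariance matrix of their margins $y\,r_j(x)$. These may be empirical or true quantities. The MMV of a weight vector is $\gamma_w=\mu^Tw-w^T\Sigma w$.

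Except in Sect. 3.4, we make two simplifications. We omit the norm constraint on $w$, which Rückert and Kramer note is dispensable. We also assume that all margins have the same variance, so that weights are comparable. A common rescaling of the rules affects neither the optimal MMV nor the ranking of the weights, so we write $\Sigma=I+F$, where $F$ has zero diagonal. Up to such a rescaling, every pair $(\mu,\Sigma)$ arises from a finite training set and rules with values in $[-1,1]$.

The *dependence* of the repository is the spectral norm of the matrix $|F|=(|F_{ij}|)$. It is at most the largest row sum of $|F|$. Throughout, the dependence is at most $\delta$, where $0<\delta\le1/4$, and $\|\cdot\|$ is the Euclidean or spectral norm.

We call $v_j=\mu_j/2$ the *solo weight* of rule $j$. On a set $S$ of rules, the optimal weights and the optimal MMV are
$$w(S)=\Sigma_S^{-1}v_S,\qquad \Gamma(S)=v_S^T\Sigma_S^{-1}v_S .$$
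The eigenvalues of $\Sigma_S$ lie in $[1-\delta,1+\delta]$, so
$$\frac{\|v_S\|^2}{1+\delta}\le\Gamma(S)\le\frac{\|v_S\|^2}{1-\delta}.\tag{1}$$
The benchmark is $\Gamma^*=\max_{|S|\le k}\Gamma(S)$. The same formulas describe least squares regression on standardized features, with $\Gamma$ the explained variance, and Theorems 1, 3 and 4 apply there unchanged.

### 3.2 The learning algorithm

Algorithm 1 is the main loop of RUMBLE with a cap of $k\ge2$ rules. The capacity penalty is set to zero, as in the benchmark experiments of Rückert and Kramer. Ties may be broken in any way that does not depend on the order of future rules.

**Algorithm 1** Refit and evict

> $S_0\leftarrow\emptyset$
> **for** $t=1,2,\dots$
> &emsp; receive a rule $b_t$ and set $U_t\leftarrow S_{t-1}\cup\{b_t\}$
> &emsp; **if** $|U_t|\le k$ **then** $S_t\leftarrow U_t$
> &emsp; **else** choose $a_t\in U_t$ minimizing $|w_j(U_t)|$ and set $S_t\leftarrow U_t\setminus\{a_t\}$
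> **return** the set $S_t$ with the largest $\Gamma_t:=\Gamma(S_t)$

A *pass* offers every rule once. At a step with an eviction, let $\tau_t=|w_{a_t}(U_t)|$ be the smallest absolute weight. For $j\in U_t$ and $J=U_t\setminus\{j\}$, put
$$q_t(j)=F_{jJ}\Sigma_J^{-1}F_{Jj},\qquad c_t(j)=\sum_{i\in J}F_{ij}^2\le\delta^2 .$$
Thus $q_t(j)$ is the part of the variance of rule $j$ explained by the other rules, and
$$\frac{c_t(j)}{1+\delta}\le q_t(j)\le\frac{c_t(j)}{1-\delta}.\tag{2}$$

**Lemma 1** *At a step with an eviction, write $w=w(U_t)$. Then*
$$\Gamma_t-\Gamma_{t-1}=(w_{b_t}^2-\tau_t^2)\bigl(1-q_t(b_t)\bigr)-\tau_t^2\bigl(q_t(b_t)-q_t(a_t)\bigr),\tag{3}$$
$$\Gamma_t\ge(1-\delta)\|w\|^2-\tau_t^2,\qquad \tau_t^2\le2\Gamma_t/k.\tag{4}$$

The first term in (3) is never negative. A step can therefore lose only if the new rule is more redundant than the evicted one, and the loss is $O(\delta^2\Gamma_t/k)$. Since redundancy cannot grow forever, one might hope that the total loss is small too.

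### 3.3 How a model is forgotten

The following stream, which we call the *conveyor*, creates and removes redundancy in turn. Fix $0<\rho\le1/12$ and $\theta=1-\rho^3/3$. Choose levels $1=\ell_0,\ell_1,\dots$ with $\theta\le\ell_d/\ell_{d-1}\le1$, and a number $\beta$ to be specified.

There are $k-1$ lanes. Lane $i$ has *main rules* $A_{d,i}$ $(d\ge0)$ of solo weight $\ell_d$ and *helpers* $B_{d,i}$ $(d\ge1)$ of solo weight $\beta\ell_d$. One further helper $B_0$ has solo weight $\beta$. The rule $A_{d-1,i}$ has covariance $\rho$ with each of $A_{d,i}$ and $B_{d,i}$. All other pairs are uncorrelated. Each rule has at most three neighbors, so the dependence is at most $3\rho$.

The stream begins with $A_{0,1},\dots,A_{0,k-1},B_0$. Round $d=1,2,\dots$ then offers
$$A_{d,1},\,B_{d,1},\;A_{d,2},\,B_{d,2},\;\dots,\;A_{d,k-1},\,B_{d,k-1}.$$

**Lemma 2** *There is a $\beta\in(1-\rho,1)$, depending only on $\rho$, such that for all $d\ge1$ the arrival of $A_{d,i}$ evicts the preceding helper and the arrival of $B_{d,i}$ evicts $A_{d-1,i}$. No ties occur.*

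The old main rule shares its weight with two neighbors and becomes the lightest. The helper that pushed it out is just weak enough to be evicted in the next step. This leaves room of order $\rho^3$ to lower the level, and no stream is substantially faster.

**Theorem 1** *Let $k\ge2$ and $0<\delta\le1/4$.*

(a) *In any single pass, and for all $s\ge k$ and $0\le N\le n-s$,*
$$\Gamma_{s+N}\ge\Bigl(1-3\delta^2-30\,\frac{\delta^3N}{k}\Bigr)\Gamma_s .$$

(b) *For every multiple $N$ of $2(k-1)$ there is a single pass with $\Gamma_k>0$ and*
$$\Gamma_{k+N}\le\exp\Bigl(-\frac{\delta^3N}{81k}\Bigr)\Gamma_k .$$

Hence the least number of steps in which the MMV can be halved lies between $k/(96\delta^3)$ and $57k/\delta^3$.

The third power comes from a cancellation. When a correlated pair forms, (3) charges about $F_{ij}^2$ at the current price $\tau_t^2$. When the pair breaks up, the same amount is refunded at the price of that moment. On average the price can fall in between only by a fraction of order $\delta$.

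### 3.4 Norm constraints and binary rules

Neither simplification of Sect. 3.1 is responsible for the effect. Let the rules take values $\pm1$, and let Algorithm 1 compute its weights by maximizing $\gamma_w$ subject to $\|w\|_p\le1$, the convex form of RUMBLE's constraint. Dependence now refers to the correlation matrix of the margins.

**Theorem 2** *Let $1\le p<\infty$, $k\ge2$, $\delta>0$ and $0<\varepsilon<1/2$. There are a distribution and a finite sequence of binary rules of dependence at most $\delta$ with the following property. Each of the first $k$ rules has error at most $\varepsilon$, but every classifier based on the $k$ rules held at the end has error at least $1/2-\varepsilon$.*

The rules are threshold tests on attributes that are Gaussian within each class. All comparisons in the proof are strict, so a sufficiently large training set produces the same run with high probability.

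## 4 The influence of the rule order

### 4.1 Worst-case orders

There are two obvious defenses against forgetting. Algorithm 1 already returns the best model it has seen, and one could run the generator repeatedly. The next result measures both. The *ratio* of a run is $\Gamma^*/\max_t\Gamma_t$.

**Theorem 3** *Up to a factor $1+O(\delta+1/k)$, the supremum of the ratio over all repositories of dependence at most $\delta$ and all orders equals*

(a) *$1+(1+\delta\sqrt k)^2$ for one pass;*

(b) *$(1+\delta\sqrt k)^2$ if the pass is repeated forever.*

For uncorrelated rules the ratio is one. Part (a) thus exhibits a discontinuity: arbitrarily weak correlations raise it to about two. By part (b), for fixed $\delta$ and large $k$ the learner can circle forever among models that have a vanishing fraction of the attainable MMV.

The upper bounds only use that the principal submatrices of $F$ of order at most $k+1$ have norm at most $\delta$. Both formulas therefore remain valid if $\delta$ denotes the restricted isometry constant of that order.

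### 4.2 Random orders

**Theorem 4** *If the rules are offered once, in uniformly random order, then*
$$\mathbf E\max_t\Gamma_t\ge(1-30\delta)\,\Gamma^*,\qquad \mathbf E\,\Gamma_n\ge(1-30\delta-3\delta^2\ln n)\,\Gamma^* .$$

In the worst case, one shuffled pass is thus far better than any number of passes in a fixed order when $\delta$ is small and $k\gg\delta^{-2}$.

Two things have to be excluded. The first is slow erosion, which is limited because a random rule is rarely correlated with the current model. The second is a coalition of weak rules that suppresses the weight of a strong one for a single step, which suffices to evict it. In a random order such a coalition takes time to assemble, and its members occupy places in the model while they wait.

To make this precise, let $M=\sum_{h\ge1}|F|^h$. This matrix is symmetric and non-negative, and $\|M\|\le\delta_1:=\delta/(1-\delta)$. Expanding $\Sigma_U^{-1}$ as a Neumann series gives
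$$|w_i(U)-v_i|\le\sum_{j\in U}M_{ij}|v_j|\qquad(i\in U).\tag{5}$$

**Lemma 3** *Let $n>k$, let $P$ consist of $k$ rules with the largest $|v_i|$, and put $e_i=\max_t\sum_{j\in U_t}M_{ij}|v_j|$. For one pass in random order,*
$$\mathbf E\sum_{i\in P}|v_i|\,e_i\le11\,\delta_1\|v_P\|^2 .$$

The lemma holds for every eviction policy that respects the cap. Although $e_i$ is a maximum over $n$ steps, the bound contains no logarithm.

## 5 Discussion and conclusion

Evicting the lightest rule is nearly harmless in a single step and can be ruinous in the long run. Weaker correlations slow the decline cubically, but they never stop it. The order of the rules therefore matters for a reason unrelated to overfitting, since all these effects occur on the training set. For weakly dependent rules, shuffling removes the problem.

Our negative examples are worst cases, and we do not claim that they explain the experiments of Rückert and Kramer. Theorems 1(a) and 4 leave two questions open: whether they extend to an active norm constraint, and whether the norm of $|F|$ can be replaced by the norm of $F$.

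## Appendix: Proofs

*Proof of Lemma 1* We have $\gamma_{w'}=\Gamma(U_t)-(w'-w)^T\Sigma_{U_t}(w'-w)$. Maximizing subject to $w'_j=0$ and using the Schur complement gives
$$\Gamma(U_t)-\Gamma(U_t\setminus\{j\})=\frac{w_j^2}{(\Sigma_{U_t}^{-1})_{jj}}=w_j^2\bigl(1-q_t(j)\bigr).$$
The cases $j=b_t$ and $j=a_t$ yield (3). The latter also gives $\Gamma_t\ge\Gamma(U_t)-\tau_t^2\ge(1-\delta)\|w\|^2-\tau_t^2$. Finally, $\|w\|^2\ge(k+1)\tau_t^2$ and $(1-\delta)(k+1)-1\ge(1-2\delta)k\ge k/2$. □

*Proof of Lemma 2* We choose $\beta$ so that
$$\frac{(1+\rho)(1-\rho\theta)}{1+\rho-\rho^2}<\beta\theta<\frac{\theta(\theta-\rho)}{1-\rho^2}.\tag{6}$$
This is possible. With $1$ in place of $\theta$, the upper bound exceeds the lower bound by
$$\frac{\rho^3}{(1+\rho)(1+\rho-\rho^2)}>0.8\rho^3 .$$
Passing from $1$ to $\theta$ raises the lower bound by at most $0.1(1-\theta)$ and reduces the upper bound by at most $2.1(1-\theta)$. Together this is less than $0.8\rho^3$. From (6) we also get $1-\rho<\beta<1$.

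We now argue by induction over the steps. In round $d$, divide all weights by $\ell_{d-1}$ and write $\vartheta=\ell_d/\ell_{d-1}\in[\theta,1]$. Let $A=A_{d-1,i}$, $A'=A_{d,i}$ and $B=B_{d,i}$. Each of the other lanes contributes one main rule, which has no neighbor present and has weight $1$ or $\vartheta$.

*Step I: $A'$ arrives.* The only correlated pair is $\{A,A'\}$, and
$$w_A=\frac{1-\rho\vartheta}{1-\rho^2}\ \ge\ w_{A'}=\frac{\vartheta-\rho}{1-\rho^2},\qquad w_{A'}\le\vartheta .$$
The preceding helper has weight at most $\beta$, and $\beta<w_{A'}$ by (6). It is evicted.

*Step II: $B$ arrives.* Now
$$w_A=\frac{1-\rho\vartheta-\rho\beta\vartheta}{1-2\rho^2}>0,\qquad w_{A'}=\vartheta-\rho w_A,\qquad w_B=\beta\vartheta-\rho w_A,$$
so $w_B<w_{A'}<\vartheta$. The inequality $w_A<w_B$ is equivalent to
$$(1+\rho)(1-\rho\vartheta)<\beta\vartheta(1+\rho-\rho^2),$$
which follows from (6) and $\vartheta\ge\theta$. Hence $A$ is evicted, and $B$ has no neighbor left in the model. □

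*Proof of Theorem 1* For (b), use the conveyor with $\rho=\delta/3$ and $\ell_d=\theta^d$. After round $d$, that is, after $N=2(k-1)d$ further steps, the model consists of uncorrelated rules. Its MMV is $(k-1+\beta^2)\theta^{2d}=\theta^{2d}\Gamma_k$. The claim follows from $\theta=1-\delta^3/81$ and $2d\ge N/k$.

For (a), we may assume that the factor in the claim is positive. We may also assume that $\Gamma_s$ is the largest of $\Gamma_s,\dots,\Gamma_{s+N}$, because otherwise we can start from the largest. By (4), $\tau_t\le\bar\tau:=\sqrt{2\Gamma_s/k}$ for $s<t\le s+N$.

Let $D$ be the set of the $N$ rules evicted in these steps, and let $V=D\cup S_{s+N}$. Then $V$ contains every $U_t$ in question. Put $\eta_i=\sum_{j\in V}M_{ij}|v_j|$, so that $\|\eta\|\le\frac43\delta\|v_V\|\le\frac13\|v_V\|$. By (5), $|v_i|\le\bar\tau+\eta_i$ for $i\in D$. By (1), $\|v_{S_{s+N}}\|\le\bar\tau\sqrt k$. Thus $\|v_V\|\le\bar\tau(\sqrt k+\sqrt N)+\frac13\|v_V\|$, and consequently
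$$\|\eta\|\le2\delta\bar\tau(\sqrt k+\sqrt N).\tag{7}$$

Summing (3) and using (2) gives
$$\Gamma_s-\Gamma_{s+N}\le\sum_{t=s+1}^{s+N}\tau_t^2\bigl(c_t(b_t)-c_t(a_t)\bigr)+3\delta^3\bar\tau^2N.\tag{8}$$
Say that a pair $\{i,j\}\subseteq U_t$ *forms* at step $t$ if it contains $b_t$, and *breaks* at step $t$ if it contains $a_t$. In the sum in (8), the pair contributes $F_{ij}^2\tau_t^2$ when it forms and $-F_{ij}^2\tau_t^2$ when it breaks. Each event happens at most once. Pairs that formed before step $s+1$ contribute nothing positive. Pairs that form and do not break lie in $S_{s+N}$, and they contribute at most $\bar\tau^2k\delta^2/2$ in total.

Every other contributing pair forms at a step $t$ and breaks at a step $t'\ge t$ through the eviction of one of its members, say $i$. By the minimality of $\tau_t$ and by (5),
$$\tau_t\le|w_i(U_t)|\le|w_i(U_{t'})|+2\eta_i=\tau_{t'}+2\eta_i .$$
Hence $\tau_t^2-\tau_{t'}^2\le4\bar\tau\eta_i$. We charge the pair to $i$ and use $\sum_jF_{ij}^2\le\delta^2$. By Cauchy–Schwarz and (7), these pairs contribute at most
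$$4\bar\tau\delta^2\sum_{i\in D}\eta_i\le8\delta^3\bar\tau^2(\sqrt{kN}+N)\le\delta^3\bar\tau^2(4k+12N).$$
Altogether, the right-hand side of (8) is at most $(\delta^2+8\delta^3+30\delta^3N/k)\Gamma_s$, and $8\delta^3\le2\delta^2$. □

*Proof of Theorem 2* We keep the graph and the order of the conveyor and choose new parameters. A binary margin with mean $m$ has variance $1-m^2$. Neighbors again have covariance $\rho$. Let $m_-=\varepsilon/k$ and $m_+=1-\varepsilon$.

*Constant level.* Suppose first that all main rules have the same mean $m\in[m_-,m_+]$ and that the helper has mean $m-g$, where $0\le g\le2\rho$. Consider the two sets of $k+1$ rules that occur in Steps I and II. For $\rho=0$ all their weights are equal and positive. The maximizer is continuous in the parameters, so by compactness all weights are positive for every such $m$ and $g$ once $\rho$ is small. Fix such a $\rho>0$, also with $2\rho<m_-$ and $3\rho\le\delta\varepsilon$. One more upper bound on $\rho$ is imposed in the last part of the proof.

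The variance of the helper exceeds that of the main rules by $\Delta=m^2-(m-g)^2\ge0$. Let $\lambda_1,\lambda_2\ge0$ be the multipliers of the constraint in Steps I and II, scaled so that the optimality conditions involve
$$\phi_h(u)=2(1-m^2)u+\lambda_hu^{p-1}\qquad(h=1,2).$$
Since $\rho<1-m^2$, even $\phi_h(u)-2\rho u$ is strictly increasing for $u>0$. Both sets contain $k-2$ isolated main rules, whose weight solves $\phi_h(u)=m$ and exceeds all other weights.

In Step II the remaining conditions are
$$\begin{aligned}\phi_2(w_A)+2\rho(w_{A'}+w_B)&=m,\\ \phi_2(w_{A'})+2\rho w_A&=m,\\ \phi_2(w_B)+2\Delta w_B+2\rho w_A&=m-g.\end{aligned}$$
Subtracting the second from the first shows that $w_A<w_{A'}$. Subtracting the third from the first shows that $w_A-w_B$ has the sign of $g+2\Delta w_B-2\rho w_{A'}$. This expression is negative at $g=0$ and positive at $g=2\rho$, because $w_{A'}<1$. Let $g_0>0$ be its first zero. For $g<g_0$, rule $A$ is strictly the lightest. At $g=g_0$, write $x=w_A=w_B$ and $x'=w_{A'}>x$. Then
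$$g_0=2\rho x'-2\Delta x\ge2(\rho-\Delta)x'.\tag{9}$$

In Step I with $g=g_0$, let $u$ be the common weight of $A$ and $A'$, and let $z$ be the weight of the helper. Then
$$\phi_1(u)=m-2\rho u,\qquad \phi_1(z)+2\Delta z=m-g_0 .$$
We claim that $z<u$. Otherwise these equations give $0<g_0\le2(\rho-\Delta)u$, and (9) implies $x<x'\le u\le z$. It follows that
$$\phi_2(x')=m-2\rho x>m-2\rho u=\phi_1(u)\ge\phi_1(x'),$$
so $\lambda_2>\lambda_1$. Then the isolated main rules, too, are lighter in Step II than in Step I. The weight vector of Step II therefore has strictly smaller $p$-norm than that of Step I. Its constraint is slack, which contradicts $\lambda_2>0$.

By continuity, some $g(m)$ slightly below $g_0$ makes the intended rule strictly the lightest in both steps.

*Descent.* Keep the mean of the helper at $m-g(m)$. Both conclusions persist when the means of the main rules vary independently in a small open interval $I_m$ around $m$, whose radius we take to be at most $m_-$. By Lebesgue's covering lemma, there is a finite decreasing sequence $m_0=m_+,\dots,m_L=m_-$ in which any three consecutive terms lie in a common $I_m$.

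Give $A_{d,i}$ the mean $m_d$. A helper of round $d$ meets only main rules of rounds $d-1$, $d$ and $d+1$, where $B_0$ belongs to round $0$. Give it the mean $m-g(m)$ for an interval $I_m$ containing their means. The evictions are then those of Lemma 2. The first $k$ rules have mean at least $m_+-2m_-\ge1-2\varepsilon$, and hence error at most $\varepsilon$. The $k$ rules held at the end have means in $[0,2m_-]$.

*Realization.* Let $y$ be a uniform sign, and let $\xi$ be an independent centered Gaussian vector with unit variances. Rule $j$ returns the sign of the attribute $y(\xi_j+t_j)$, where $t_j$ is chosen to produce the required mean. Non-neighbors get uncorrelated coordinates.

The covariance of two margins is continuous and strictly increasing in the Gaussian correlation (Plackett 1954). At correlation $1/4$ it is therefore at least some $\rho_0(\varepsilon)>0$ for all means in $[0,m_+]$. If $\rho\le\rho_0$, correlations in $[0,1/4]$ give all neighbors covariance $\rho$. They form a positive definite matrix because the degrees are at most three. All margin variances are at least $\varepsilon$, so the dependence is at most $3\rho/\varepsilon\le\delta$.

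Finally, replacing $t_j$ by zero changes rule $j$ with probability $\mu_j/2\le\varepsilon/k$ for each of the final rules. After this replacement they are jointly independent of $y$. Any function of the original final rules thus has error at least $1/2-\varepsilon$. □

*Proof of Theorem 3* *Upper bounds.* We may assume $n>k$. Let $G=\max_t\Gamma_t$, and let $W$ be the largest $\|w(U_t)\|$ over the steps with an eviction. By (4), $W^2\le(1+2/k)G/(1-\delta)$. At these steps $\tau_t\le W/\sqrt k$, and $v_{U_t}=(I+F_{U_t})w(U_t)$ gives
$$|v_i|\le|w_i(U_t)|+\delta W\qquad(i\in U_t).\tag{10}$$
Let $T$ be an optimal set of at most $k$ rules. After one pass, every rule of $T$ either lies in $S_n$ or has been evicted. Hence
$$\|v_T\|^2\le(1+\delta)G+W^2(1+\delta\sqrt k)^2,$$
and (1) gives the upper bound in (a).

For (b), let $H$ be the set of rules that are evicted only finitely often. From some step on, they are all in the model permanently. Among the later steps, let $t$ maximize $\tau_t$. The maximum exists because there are finitely many sets.

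Every $i\in T\setminus H$ is evicted at one of these later steps, so $|v_i|\le\tau_t+\delta W$. Every $i\in T\cap H$ satisfies (10) at step $t$. Match the rules of $T\setminus H$ to distinct rules of $U_t\setminus(T\cap H)$, all of which have absolute weight at least $\tau_t$. The triangle inequality yields
$$\|v_T\|\le\|w(U_t)\|+\delta W\sqrt k\le W(1+\delta\sqrt k),$$
and (1) gives the upper bound in (b).

*Lower bounds.* Use the conveyor with $\rho=\delta^2/3$, at first with all levels equal to one. Put $\delta'=\delta-\delta^2$ and $K=k-1$. After round $d$, offer a new rule $Z_d$ that has covariance $\delta'/\sqrt K$ with each of $A_{d,1},\dots,A_{d,K}$ and is otherwise uncorrelated. Its solo weight is
$$\zeta=(1-\delta)(1-\delta'^2)+\delta'\sqrt K=\bigl(1-O(\delta+1/k)\bigr)(1+\delta\sqrt k).$$
The new covariances form disjoint stars of norm $\delta'$, so the dependence is at most $3\rho+\delta'=\delta$.

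Substitution into $\Sigma_Uw=v_U$ shows that $Z_d$ receives weight $1-\delta$. Each main rule receives $1-(1-\delta)\delta'/\sqrt K>1-\delta$, and the helper receives $\beta>1-\delta$. Thus $Z_d$ is evicted at once and the conveyor is undisturbed.

For (a), run $k-1$ such rounds. Continue without further rules $Z_d$, lowering the level by the factor $\theta$ in each round, until the model has $\|v_S\|\le1$. Then offer one uncorrelated rule of solo weight $\sqrt k$. By (1), $G\le(k+1)/(1-\delta)$. The last rule and the $Z_d$ are mutually uncorrelated, so $\Gamma^*\ge k+(k-1)\zeta^2$.

For (b), take rounds $1,\dots,k+1$ at level one, each followed by its $Z_d$. Omit the initial $k$ rules, and close each lane into a cycle by identifying $A_{0,i}$ with $A_{k+1,i}$. The degrees in the conveyor are still at most three. The rules of the very first round are mutually uncorrelated. That round therefore ends with all $A_{1,i}$ and one isolated helper in the model, however ties are broken. From then on, Steps I and II alternate through all passes, and every $Z_d$ is rejected whenever it is offered. Hence $G\le k/(1-\delta)$, while $\Gamma^*\ge k\zeta^2$. □

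*Proof of Lemma 3* In this proof we write $v_j$ for $|v_j|$ and leave terms with $v_j=0$ out of all sums. Generate the order from independent arrival times $T_j$, uniform on $[0,1]$. Let $L_j$ be the time for which rule $j$ stays in the model, up to time $1$. Put $X=\|v_P\|$. At any time at most $k$ rules are held, so integrating over time gives
$$\sum_jv_j^2L_j\le X^2.\tag{11}$$
Define the deterministic quantities
$$g_j=\sum_{i\in P}v_iM_{ij},\qquad h_j=\frac{g_j}{\delta_1v_j}.$$
Then $\|g\|\le\delta_1X$. We split the rules $j$ in the definition of $e_i$ into three groups and bound the contribution of each to $\sum_{i\in P}v_ie_i$.

The rules $j\in P$ contribute at most $\sum_{j\in P}g_jv_j\le\delta_1X^2$.

The rules $j\notin P$ with $L_j>h_j$ satisfy $g_jv_j\le\delta_1v_j^2L_j$. By (11), they contribute at most $\delta_1X^2$.

Any other rule $j$ can belong to $U_t$ only if step $t$ takes place in $[T_j,T_j+h_j]$. These rules therefore add at most $\sup_sY_i(s)$ to $e_i$, where
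$$Y_i(s)=\sum_{j\notin P}M_{ij}v_j\bigl(\mathbf I[T_j\le s]-\mathbf I[T_j+h_j<s]\bigr).$$
This process no longer depends on the learner. Its mean is at most $\sum_jM_{ij}v_jh_j$, whence
$$\sum_{i\in P}v_i\sup_s\mathbf EY_i(s)\le\|g\|^2/\delta_1\le\delta_1X^2 .$$

For the fluctuations we use a standard bound. If $Q_j$ are independent real random variables and $\alpha$ is a fixed vector, then
$$\mathbf E\sup_s\Bigl|\sum_j\alpha_j\bigl(\mathbf I[Q_j\le s]-\mathbf{Pr}[Q_j\le s]\bigr)\Bigr|\le4\|\alpha\|,$$
and likewise with strict inequalities. Indeed, symmetrization costs a factor two. After sorting the $Q_j$, the supremum becomes the largest absolute partial sum of the $\alpha_j$ with independent signs, whose expectation is at most $2\|\alpha\|$ by Doob's inequality.

We apply this to both halves of $Y_i$, with $\alpha_j=M_{ij}v_j$. Since $v_j\le v_i$ for $j\notin P$ and $i\in P$, we have $\|\alpha\|\le\delta_1v_i$. The fluctuations thus contribute at most $8\delta_1X^2$ in expectation. The four bounds add up to $11\delta_1X^2$. □

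*Proof of Theorem 4* We may assume $n>k$ and $\delta\le1/30$. With $P$ and $e_i$ as in Lemma 3, let $f_i=(|v_i|-e_i)_+$. By (5), $|w_i(U_t)|\ge f_i$ whenever $i\in P\cap U_t$. Let $P_t$ be the set of rules of $P$ offered in the first $t$ steps. We claim that for every order and every $N\le n$,
$$\Gamma_N\ge(1-2\delta)\sum_{i\in P_N}f_i^2-\Lambda_N,\qquad \Lambda_N:=\sum_{k<t\le N}\tau_t^2\,q_t(b_t).\tag{12}$$

For $N\le k$ this follows from (1). Otherwise let $s\in\{k+1,\dots,N\}$ maximize $\tau_s$, and write $\tau=\tau_s$. All $k+1$ weights on $U_s$ have absolute value at least $\tau$. A rule of $P_s\setminus U_s$ was evicted earlier, so it has $f_i\le\tau$. Therefore
$$\|w(U_s)\|^2\ge(k+1)\tau^2+\sum_{i\in P_s}(f_i^2-\tau^2)_+ ,$$
and (4) gives
$$\Gamma_s\ge(1-2\delta)\Bigl(k\tau^2+\sum_{i\in P_s}(f_i^2-\tau^2)_+\Bigr).$$
For $s<t\le N$, the first term of (3) is non-negative. If $b_t=i\in P$, it is at least $(1-2\delta)(f_i^2-\tau^2)_+$. The remaining part of (3) is at least $-\tau_t^2q_t(b_t)$. Summing over these steps gives
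$$\Gamma_N\ge(1-2\delta)\Bigl(k\tau^2+\sum_{i\in P_N}(f_i^2-\tau^2)_+\Bigr)-\Lambda_N,$$
which implies (12) because $|P_N|\le k$.

We now take expectations. From $f_i^2\ge v_i^2-2|v_i|e_i$ and Lemma 3,
$$\mathbf E\sum_{i\in P_N}f_i^2\ge\Bigl(\frac Nn-23\delta\Bigr)\|v_P\|^2,$$
and $\|v_P\|^2\ge(1-\delta)\Gamma^*$ by (1).

Given the past, $b_t$ is uniform among $n-t+1$ rules. Since $\sum_{i\in S_{t-1}}\sum_jF_{ij}^2\le k\delta^2$, we get $\mathbf E\,c_t(b_t)\le k\delta^2/(n-t+1)$. Together with (2) and $\tau_t^2\le2\Gamma^*/k$, this yields
$$\mathbf E\Lambda_N\le3\delta^2\,\Gamma^*\sum_{t=1}^N\frac1{n-t+1}.$$
For $N=\lceil(1-\delta)n\rceil$ the sum is at most $1/\delta$, and (12) gives
$$\mathbf E\,\Gamma_N\ge\bigl((1-2\delta)(1-24\delta)(1-\delta)-3\delta\bigr)\Gamma^*\ge(1-30\delta)\Gamma^* .$$
For $N=n$ the sum is at most $1+\ln n$, which gives the second inequality. □
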